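# The Convergence Ball of Newton-like Methods with Outer Inverses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far from a possibly non-isolated solution $x^*$ one may start Newton's method with outer inverses of fixed range and null space. The operator is $F+G$, where $A^\#F'$ is $K$-Lipschitz, $A^\#G$ is $\mu$-Lipschitz, and $A^\#$ is an outer inverse of $F'(x^*)$. In Hilbert space, for $\mu\le 1/100$ and in particular for $G=0$, the optimal radius $2(1-\mu)/(3K)$ of the nonsingular theory holds for all problems with a given projection $P=A^\#F'(x^*)$ if and only if $P$ is orthogonal. For the class of orthogonal projections this radius fails when $\mu\ge1/2$, and the optimal radius is asymptotic to $(1-\mu)^{3/2}/K$ as $\mu\to1$. In Banach space we give a convergence domain for every $P$ and every $\mu<1$.

**AMS (MOS) Subject Classification Codes:** 65J15, 65H10, 47J25, 49M15

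**Keywords:** Newton-like method, outer inverse, non-isolated solution, optimal radius, local convergence.

## 1. Introduction

We consider the equation

$$A^\#\,(F(x)+G(x))=0, \tag{1.1}$$

where $F$ and $G$ map an open convex subset $D$ of a real Banach space $X$ into a Banach space $Y$, $F$ is Fréchet-differentiable and $G$ is continuous. A solution $x^*$ is given, and $A^\#$ is a bounded outer inverse of $F'(x^*)$, that is, $A^\#F'(x^*)A^\#=A^\#$. Underdetermined systems, equations with parameters and truncated ill-posed problems take this form.

The Newton-like method to be studied is

$$x_{n+1}=x_n-F'(x_n)^\#\,(F(x_n)+G(x_n)),\qquad n=0,1,2,\dots, \tag{1.2}$$

where, following Nashed and Chen [8],

$$F'(x)^\#=\bigl(I+A^\#(F'(x)-F'(x^*))\bigr)^{-1}A^\#.$$

This is the outer inverse of $F'(x)$ with the same range and null space as $A^\#$. Only these two subspaces are needed to run the method.

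For $G=0$ and $A^\#=F'(x^*)^{-1}$, Rheinboldt [10] and Traub and Woźniakowski [11] obtained the convergence radius $2/(3K)$, which is optimal. Ferreira, Gonçalves and Oliveira [6] found optimal radii for the Gauss–Newton method with injective derivative. For outer inverses, the semilocal theory is due to Nashed and Chen [8]. Chen, Nashed and Qi [4] proved that a convergence ball exists, with a limit that may differ from $x^*$. Argyros [1] obtained convergence balls under conditions on $F''$. The methods of Ben-Israel [3] and Zeng [13] also reach non-isolated solutions, but their inverses have varying range.

Argyros and George [2, Theorem 2] state a local theorem for outer inverses. For (1.2), with a single Lipschitz constant $K$ for the derivative, their radius is $2(1-\mu)/(3K)$. Their argument rests on the decrease of $\|x_n-x^*\|$. If the projection $P=A^\#F'(x^*)$ is not the identity, however, this distance can increase, and no small ball centered at $x^*$ need be invariant (Example 1).

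This raises a question that, to our knowledge, has not been studied: *does the classical radius survive even though the classical argument does not?* Put $\beta=1-\mu$. Under the conditions (C) below we prove the following.

- In Hilbert space, the radius $2\beta/(3K)$ is valid and optimal if $P$ is orthogonal and $\mu\le1/100$. It fails for every non-orthogonal $P$ (Theorems 1 and 2). This settles the question for Newton's method in Hilbert space.
- For the class of orthogonal projections, the optimal radius is smaller than $2\beta/(3K)$ when $\mu\ge1/2$, and it is asymptotic to $\beta^{3/2}/K$ as $\mu\to1$ (Theorem 3 and Example 4).
- In Banach space there is an explicit convergence domain for every $P$ (Theorem 4). The radius can drop to $\beta^2/(2K)$ even if $\|P\|=\|I-P\|=1$ (Example 3).

We do not determine the exact Hilbert radius for $\mu>1/100$, and we do not treat the approximations of $F'$ allowed in [2].

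The main proof replaces the concentric balls of the classical theory by a continuous family of invariant balls with moving centers. Section 2 gives the convergence analysis, and Section 3 gives special cases and examples.

## 2. Local convergence analysis

We begin with the scalar functions that control the invariant balls.

**Lemma 1.** *For $\tau\in[0,1]$ put*

$$\sigma=1-\tau,\qquad \gamma=\frac{\sigma(1+\sigma)}5,\qquad w=\frac12\sqrt{\sigma(7-4\sigma-\sigma^2)}.$$

*Then*

$$\theta:=1-\tau^2-(2+\tau)\gamma^2-\frac{69+4\tau}{64}\,w^2>0\quad\text{if }\tau<1, \tag{2.1}$$

$$(1+\tau)^2\gamma^2+\Bigl(1-\frac\tau4\Bigr)^2w^2+\frac{\sigma w}{32}\le(2+3\tau)\gamma<1, \tag{2.2}$$

$$\Bigl(\frac{2+\tau}3\Bigr)^2-w^2\le\max\{\tau-\gamma,0\}^2. \tag{2.3}$$

**Proof.** We may assume $\sigma>0$. Expanding gives

$$\frac\theta\sigma=\frac{1+64\sigma+57\sigma^2-4\sigma^3}{256}-\frac{\sigma(3-\sigma)(1+\sigma)^2}{25}.$$

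The first fraction exceeds $(\sigma+\sigma^2)/5$. The second is at most $4(\sigma+\sigma^2)/25$, since $(3-\sigma)(1+\sigma)\le4$. This proves (2.1).

After division by $\sigma$, the three terms on the left of (2.2) are at most

$$\frac{81\sigma}{400},\qquad \frac{63+6\sigma-26\sigma^2-10\sigma^3}{64},\qquad \frac1{64}+\frac{7\sigma}{256}.$$

Here we used $(2-\sigma)(1+\sigma)\le9/4$ and $2w\le1+w^2\le 1+7\sigma/4$. Subtracting their sum from $(2+3\tau)\gamma/\sigma=1+\frac25\sigma-\frac35\sigma^2$ leaves

$$\frac{\sigma}{6400}\,(489-1240\sigma+1000\sigma^2),$$

which is positive because the quadratic has negative discriminant. Also $(2+3\tau)\gamma\le\frac25\sigma(5-3\sigma)\le\frac56$. This proves (2.2).

If $\tau\ge\gamma$, then (2.3) follows from

$$w^2+(\tau-\gamma)^2-\Bigl(1-\frac\sigma3\Bigr)^2=\sigma\Bigl(\frac1{60}-\frac{16}{225}\sigma+\frac{23}{100}\sigma^2\Bigr)+\frac{\sigma^4}{25},$$

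where the quadratic again has negative discriminant. If $\tau<\gamma$, then $\sigma>2/3$. The function $w^2-(1-\sigma/3)^2$ is concave in $\sigma$ and positive at $\sigma=2/3$ and $\sigma=1$, so (2.3) holds in this case too. ∎

Write $U(x,r)$ for the open ball with center $x$ and radius $r$. Our hypotheses are as follows.

**(C)** The point $x^*$ solves (1.1), and $A^\#\ne0$ is a bounded outer inverse of $F'(x^*)$. There are $K>0$ and $\mu\in[0,1)$ such that, for all $x,y\in D$,

$$\|A^\#(F'(x)-F'(y))\|\le K\|x-y\|,\qquad \|A^\#(G(x)-G(y))\|\le\mu\|x-y\|.$$

Moreover $U:=U(x^*,\beta/K)\subseteq D$, where $\beta=1-\mu$.

The operator $P=A^\#F'(x^*)$ is a bounded projection onto the range $T$ of $A^\#$. We call $x_0$ *admissible* if the sequence (1.2) is well defined, remains in $U$ and converges to a point of $U$.

In all proofs we translate and rescale so that $x^*=0$ and $K=1$. Put

$$Q(x)=A^\#(F(x)-F(0))-Px,\qquad E(x)=A^\#(G(x)-G(0)),$$

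$$H=A^\#(F+G)=P+Q+E,\qquad J(x)=I+Q'(x).$$

The maps $Q$ and $E$ take values in $T$ and vanish at $0$, and $E$ is $\mu$-Lipschitz. For $x,y\in U$,

$$\|Q'(x)\|\le\|x\|,\qquad \|Q(y)-Q(x)-Q'(x)(y-x)\|\le\tfrac12\|y-x\|^2. \tag{2.4}$$

In particular $\|Q(x)\|\le\frac12\|x\|^2$ and $\|J(x)^{-1}\|\le(1-\|x\|)^{-1}$.

The successor $x^+$ of $x\in U$ under (1.2) is determined by $J(x)(x^+-x)=-H(x)$. Hence $x^+-x\in T$ and

$$Px^+=-Q(x)-Q'(x)(x^+-x)-E(x). \tag{2.5}$$

For $x,y\in U$ with $y-x\in T$, we also have

$$\|H(y)-H(x)-J(x)(y-x)\|\le\tfrac12\|y-x\|^2+\mu\|y-x\|. \tag{2.6}$$

**Lemma 2.** *Assume (C) and let $x_0$ be admissible. Then $\bar x=\lim x_n$ is the only solution of (1.1) in $(x_0+T)\cap U$, and*

$$\|x_{n+1}-\bar x\|\le\frac{\frac K2\|x_n-\bar x\|+\mu}{1-K\|x_n-x^*\|}\,\|x_n-\bar x\|.$$

**Proof.** Letting $n\to\infty$ in $H(x_n)=-J(x_n)(x_{n+1}-x_n)$ gives $H(\bar x)=0$. The estimate is (2.6) with $x=x_n$ and $y=\bar x$. If $y\in(x_0+T)\cap U$ is another solution, then

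$$\|y-\bar x\|=\|(Q+E)(y)-(Q+E)(\bar x)\|\le(\max\{\|y\|,\|\bar x\|\}+\mu)\|y-\bar x\|.$$

The factor on the right is less than $1$, so $y=\bar x$. ∎

We now prove the main result.

**Theorem 1.** *Assume (C). Suppose that $X$ is a Hilbert space, $P$ is orthogonal and $\mu\le1/100$. Then every $x_0$ with*

$$\|x_0-x^*\|<\frac{2(1-\mu)}{3K}$$

*is admissible.*

**Proof.** Write $x_0=u_0+v$ with $u_0\in T$ and $v\perp T$. All iterates lie in $v+T$. Besides the functions of Lemma 1, we use

$$s=\frac{2\beta}{2+\tau},\qquad \varepsilon=\tau s.$$

They satisfy

$$s+\frac\varepsilon2+\mu=1,\qquad \frac\mu s\le\frac{3\mu}{2\beta}<\frac1{64}. \tag{2.7}$$

Choose $V>\|v\|$ with $\|u_0\|^2+V^2<(2\beta/3)^2$. The function $sw$ equals $\beta/\sqrt2>V$ at $\tau=0$ and vanishes at $\tau=1$. Let $\tau_0\in(0,1)$ be the first point at which $sw=V$. Then

$$\|v\|\le sw\qquad(0<\tau\le\tau_0).$$

From now on $\tau$ lies in this interval.

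*Step 1: the centers.* For $c\in T$ with $\|c\|\le s\gamma$, put

$$z=(1+\tau)c+\Bigl(1-\frac\tau4\Bigr)v,\qquad y=c+\sigma v.$$

By (2.2) and (2.1), respectively, $\|z\|<s$ and $\|y\|<s$. Thus both points lie in $U$. We claim that exactly one such $c$ satisfies

$$(1+\varepsilon)c=-Q(z)-E(y). \tag{2.8}$$

Indeed, (2.2) and (2.7) give

$$\begin{aligned}\|Q(z)+E(y)\|&\le\frac{s^2}2\Bigl[(1+\tau)^2\gamma^2+\Bigl(1-\frac\tau4\Bigr)^2w^2\Bigr]+\mu s(\gamma+\sigma w)\\&\le\frac{s^2}2(2+3\tau)\gamma+\mu s\gamma=(1+\varepsilon)s\gamma.\end{aligned}$$

Moreover, $c\mapsto Q(z)+E(y)$ has Lipschitz constant at most $(1+\tau)s+\mu=1+\varepsilon/2<1+\varepsilon$. The contraction principle proves the claim.

Call the solution $c_\tau$. Subtracting the equations (2.8) for $\tau$ and $\tau'$ gives

$$\bigl[1+\varepsilon-(1+\tau)\max\{s(\tau),s(\tau')\}-\mu\bigr]\,\|c_\tau-c_{\tau'}\|\le C|\tau-\tau'|$$

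for a constant $C$. The bracket tends to $\varepsilon/2>0$ as $\tau'\to\tau$, so $c_\tau$ is continuous in $\tau$.

Define

$$B_\tau=\{v+c_\tau+e:\ e\in T,\ \|e\|\le\varepsilon\}.$$

For $x\in B_\tau$, inequality (2.1) and $\gamma\le2/5$ give

$$\|x\|^2\le s^2\bigl((\tau+\gamma)^2+w^2\bigr)<s^2(1+2\tau\gamma)\le s^2(1+\tau/2)^2=\beta^2.$$

Hence $B_\tau\subset U$.

*Step 2: strict invariance.* Put $c=c_\tau$ and $\eta=\tau s^2\theta/2>0$. Let $x=v+c+e\in B_\tau$, and write $x^+=v+c+e^+$. We show that

$$\|e^+\|\le\varepsilon-\eta/2. \tag{2.9}$$

Subtracting (2.8) from (2.5) shows that $e^+$ is a fixed point of the affine map $\Phi:T\to T$ given by

$$\Phi(h)=\varepsilon c+\bigl[Q(z)-Q(x)-Q'(x)(z-x)\bigr]-Q'(x)\Bigl(h-\tau c+\frac\tau4v\Bigr)+E(y)-E(x).$$

Choose a unit vector $\nu\in T$ with $e^+=\|e^+\|\nu$, and take $h=\varepsilon\nu$. We have $x-z=e-\tau c+\frac\tau4v$ and $x-y=e+\tau v$. By (2.4) and the inequality $ab\le\frac\tau2a^2+\frac1{2\tau}b^2$,

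$$\begin{aligned}\langle\Phi(h),\nu\rangle\le{}&\langle c,h\rangle+\frac12\Bigl\|e-\tau c+\frac\tau4v\Bigr\|^2+\frac\tau2\|e+c+v\|^2\\&+\frac1{2\tau}\Bigl\|h-\tau c+\frac\tau4v\Bigr\|^2+\mu\|e+\tau v\|.\end{aligned}$$

On expanding the squares, the terms in $\langle e,c\rangle$ cancel, and so do those in $\langle h,c\rangle$. This cancellation is the purpose of (2.8). Since $v\perp T$, the right side equals

$$\frac{1+\tau}2\|e\|^2+\frac{\varepsilon^2}{2\tau}+\frac{\tau(2+\tau)}2\|c\|^2+\frac\tau2\cdot\frac{17+\tau}{16}\|v\|^2+\mu\sqrt{\|e\|^2+\tau^2\|v\|^2}.$$

Now use $\|e\|\le\varepsilon$, $\|c\|\le s\gamma$ and $\|v\|\le sw$. The last term is at most $\mu\varepsilon(1+w^2/2)$. By (2.1) and (2.7),

$$\begin{aligned}\langle\Phi(h),\nu\rangle&\le\frac{\varepsilon^2}2+\mu\varepsilon+\frac{\tau s^2}2\Bigl[1+\tau^2+(2+\tau)\gamma^2+\Bigl(\frac{17+\tau}{16}+\frac\mu s\Bigr)w^2\Bigr]\\&\le\frac{\varepsilon^2}2+\mu\varepsilon+\varepsilon s-\eta=\varepsilon-\eta.\end{aligned}$$

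Since $\Phi(e^+)=e^+$, we have $h-\Phi(h)=J(x)(h-e^+)$. Therefore

$$\eta\le\langle h-\Phi(h),\nu\rangle=(\varepsilon-\|e^+\|)\,\langle J(x)\nu,\nu\rangle.$$

The last factor lies in $(0,2)$ because $\|Q'(x)\|<1$. This proves (2.9).

*Step 3: the initial point.* At $\tau=\tau_0$ we have $V=sw$ and $2\beta/3=s(2+\tau)/3$. Thus (2.3) gives

$$\|u_0\|^2<(2\beta/3)^2-V^2\le s^2\max\{\tau-\gamma,0\}^2.$$

It follows that $\tau>\gamma$ and $\|u_0-c_\tau\|<s(\tau-\gamma)+s\gamma=\varepsilon$. So $x_0\in B_{\tau_0}$, and by (2.9) the whole sequence is defined and stays in $B_{\tau_0}$.

*Step 4: convergence.* Fix $\tau_*\in(0,\tau_0)$, and let $\eta_*>0$ be the minimum of $\eta$ on $[\tau_*,\tau_0]$. By uniform continuity there are $\tau_0>\tau_1>\dots>\tau_N=\tau_*$ such that

$$\|c_{\tau_j}-c_{\tau_{j+1}}\|+|\varepsilon(\tau_j)-\varepsilon(\tau_{j+1})|\le\eta_*/2.$$

By (2.9), one step of the method sends $B_{\tau_j}$ into $B_{\tau_{j+1}}$. Hence $x_n\in B_{\tau_*}$ for all $n\ge N$.

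The radius $\varepsilon(\tau_*)$ tends to $0$ with $\tau_*$, so $\{x_n\}$ is a Cauchy sequence. Its limit lies in the closed set $B_{\tau_0}\subset U$. ∎

The next result shows that the radius is optimal and that orthogonality is necessary. Its first assertion uses the classical two-cycle, as in [11].

**Theorem 2.** *Let $P\ne0$ be a bounded projection in a Hilbert space $X$, and let $K>0$ and $\mu\in[0,1)$. There is a problem on $D=X=Y$ satisfying (C) with these data for which (1.2) has a two-cycle through a point at distance $2(1-\mu)/(3K)$ from $x^*$. If $P$ is not orthogonal, the distance can be made strictly smaller.*

**Proof.** For a unit vector $e\in T$, put $\xi=\langle x,e\rangle$ and

$$F(x)=Px-\tfrac12\xi|\xi|\,e,\qquad G(x)=\mu\xi e,\qquad A^\#=P.$$

Then (C) holds with $x^*=0$ and $K=1$. Suppose $v\perp T$ and $Pv=\lambda e$. For $|\xi|<1$ the method sends $\xi e+v$ to $\xi^+e+v$, where

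$$\xi^+=-\frac{\frac12\xi|\xi|+\mu\xi+\lambda}{1-|\xi|}. \tag{2.10}$$

For small $h\ge0$, let

$$m=\frac{\beta+\sqrt{\beta^2+3h^2}}3,\qquad \lambda=h(1+\mu+m).$$

Since $3m^2-2\beta m=h^2$, substitution shows that (2.10) interchanges $m-h$ and $-(m+h)$. Taking $h=0$ and $v=0$ proves the first assertion.

If $P$ is not orthogonal, there is $v_1\perp T$ with $\|Pv_1\|=1$. Take $e=Pv_1$, $v=\lambda v_1$ and $x_0=(m-h)e+v$. Then

$$\|x_0\|^2=(m-h)^2+\lambda^2\|v_1\|^2=\Bigl(\frac{2\beta}3\Bigr)^2-\frac{4\beta}3h+O(h^2),$$

which is less than $(2\beta/3)^2$ for small $h>0$. ∎

For large $\mu$ we have a different bound, which Example 4 shows to be asymptotically exact as $\mu\to1$.

**Theorem 3.** *Assume (C), with $X$ a Hilbert space and $P$ orthogonal. Then $x_0$ is admissible if*

$$K\|x_0-x^*\|<R:=\frac{\beta^{3/2}}{1+3\sqrt\beta}.$$

**Proof.** Put $r=\|x_0\|$, $v=x_0-Px_0$ and $d_n=\|x_{n+1}-x_n\|$. By (2.5),

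$$J(x_0)Px_1=\bigl[Q(v)-Q(x_0)-Q'(x_0)(v-x_0)\bigr]-Q(v)-E(x_0).$$

The right side has norm at most $\frac12\|Px_0\|^2+\frac12\|v\|^2+\mu r=\frac12r^2+\mu r$. Since $r<2\beta/3$, we get $\|Px_1\|\le r$ and $d_0\le2r$.

Let $q=\sqrt\beta$, $\delta=\beta/(1+3q)$ and $t=\beta-R$. Then $R=q\delta$, $t=(1+2q)\delta$ and $\delta=\beta-3R\le q$. Consequently

$$t^2-t^2\Bigl(1-\frac\delta2\Bigr)^2=R^2\,\frac{(1+2q)^2}{1+3q}\Bigl(1-\frac\delta4\Bigr)\ge R^2(1+q)\Bigl(1-\frac q4\Bigr)\ge R^2. \tag{2.11}$$

We show by induction that $\|x_n\|\le t$ and $d_n\le2r\lambda^n$, where $\lambda=(r+\mu)/(R+\mu)<1$. This is true for $n=0$. If it is true for $n$, then (2.5) gives

$$\|Px_{n+1}\|\le\tfrac12t^2+2Rt+\mu t=t(1-\delta/2).$$

Since $\|v\|<R$, inequality (2.11) yields $\|x_{n+1}\|\le t$. By (2.6),

$$d_{n+1}\le\frac{d_n/2+\mu}{1-t}\,d_n\le\lambda d_n.$$

Thus $\{x_n\}$ converges to a point of norm at most $t<\beta$. ∎

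In Banach space we measure the two components of $x_0-x^*$ separately. The proof compares the iterates with a second sequence, majorized as in Zabrejko and Nguen [12]. For other treatments of perturbed starting points, see [5, 7].

**Theorem 4.** *Assume (C), and put $a=K\|P(x_0-x^*)\|$ and $b=K\|(I-P)(x_0-x^*)\|$. Then $x_0$ is admissible if*

$$\tfrac94a^2+2b<(1-\mu)^2. \tag{2.12}$$

**Proof.** Let $f(t)=\frac12t^2-\beta t+b$, with smaller zero $t^*=\beta-\sqrt{\beta^2-2b}$. By (2.12), $\kappa:=\beta-t^*-\frac32a>0$. Define

$$t_0=b,\qquad t_{n+1}=t_n+\Delta_n,\qquad \Delta_n=\frac{f(t_n)}{1-t_n}.$$

We have $b<\beta$ and $f(b)=\frac12b^2+\mu b\ge0$, so $t_0\le t^*$. Also $0\le f(t)\le(1-t)(t^*-t)$ for $t\le t^*$. Hence $\{t_n\}$ is nondecreasing and bounded by $t^*$. Expanding gives $f(t_{n+1})=\frac12\Delta_n^2+\mu\Delta_n$.

Start (1.2) at $z_0=(I-P)x_0$. Then $\|z_0\|=t_0$ and $\|H(z_0)\|\le f(t_0)$. By (2.6) and induction,

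$$\|z_n\|\le t_n,\qquad \|H(z_n)\|\le f(t_n),\qquad \|z_{n+1}-z_n\|\le\Delta_n.$$

So $\{z_n\}$ converges in $U$.

Put $e_n=\|x_n-z_n\|$, so that $e_0=a$. Suppose $e_n\le a$. Then $\|x_n\|\le t_n+e_n<\beta$, and

$$J(x_n)(x_{n+1}-z_{n+1})=\bigl[H(z_n)-H(x_n)-J(x_n)(z_n-x_n)\bigr]+(J(z_n)-J(x_n))(z_{n+1}-z_n).$$

Since $x_n-z_n\in T$, estimate (2.6) gives

$$e_{n+1}\le\frac{e_n/2+\mu+\Delta_n}{1-t_n-e_n}\,e_n.$$

The denominator is at most $1$ and exceeds the numerator by $\beta-t_{n+1}-\frac32e_n\ge\kappa$. Thus $e_{n+1}\le(1-\kappa)e_n$. By induction, $\{x_n\}$ stays in $U$ and has the same limit as $\{z_n\}$. ∎

**Remark.** For $b=0$, condition (2.12) is the classical local condition $a<2\beta/3$. For $a=0$, it is the strict Kantorovich-type condition $2b<\beta^2$. Neither constant can be increased, by the first cycle in Theorem 2 and by Example 3.

## 3. Special cases and applications

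**Case 1 (Newton's method).** Let $G=0$ and let $X,Y$ be Hilbert spaces. The projection $P$ is orthogonal if $A^\#$ is a bounded Moore–Penrose inverse of $F'(x^*)$, or if it comes from a truncated singular value decomposition of $F'(x^*)$. Theorem 1 and Lemma 2 then give quadratic convergence from all of $U(x^*,2/(3K))$.

This cannot be obtained by checking the Kantorovich condition at $x_0$. Already for $F(x)=x-\frac12x|x|$, that condition fails when $1-1/\sqrt2<|x_0|<1$. That approach is therefore limited to the radius $(1-1/\sqrt2)/K\approx0.293/K$; compare Rall [9].

**Case 2 (equations with parameters).** Let $f(u^*,p^*)=0$ in Hilbert spaces, with $f_u=f_u(u^*,p^*)$ invertible. For $A^\#y=(f_u^{-1}y,0)$, method (1.2) is Newton's method in $u$ with $p$ fixed. The projection $P$ is orthogonal for the norm

$$\|(u,p)\|^2=\|u+f_u^{-1}f_p\,p\|^2+\|p\|^2,\qquad f_p=f_p(u^*,p^*).$$

If (C) holds in this norm, Theorem 1 gives convergence whenever $\|(u_0-u^*,p-p^*)\|<2/(3K)$. Here the first term of the norm measures the distance of $u_0$ from the Euler predictor.

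In the examples, $D=X=Y$ and $x^*=0$. The operator $A^\#=P$ sets the last coordinate to zero. The norm is Euclidean except in Example 3.

**Example 1.** Let $F(p,t)=(p-\frac12t^2,0)$ and $G=0$. Then (C) holds with $K=1$. The method sends $(0,t)$ to the solution $(t^2/2,t)$, which is farther from $x^*$ for every $t\ne0$. Thus the decrease of $\|x_n-x^*\|$ asserted in [2, Theorem 2] does not hold for general outer inverses.

**Example 2.** The one-point condition $\|A^\#(G(x)-G(x^*))\|\le\mu\|x-x^*\|$ used in [2] does not guarantee any convergence ball. Let $0<\mu<1$ and

$$F(p,t)=(p,0),\qquad G(p,t)=\bigl(\max\{-\mu|t|,\min\{\mu|t|,p\}\},\,0\bigr).$$

The one-point condition holds, but $(\pm\mu t,t)$ is a two-cycle for every $t>0$.

**Example 3.** Give $\mathbb R^2$ the norm $|p|+|t|$, so that $\|P\|=\|I-P\|=1$. Let

$$F(p,t)=\bigl(p-\tfrac12(p+t)^2,\,0\bigr),\qquad G(p,t)=(-\mu|p+t|,\,0).$$

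Then (C) holds with $K=1$. With $\xi=p+t$, equation (1.1) reads $t=\xi-\frac12\xi^2-\mu|\xi|$, which has no solution if $t>\beta^2/2$. The method preserves $t$, so it cannot converge from any $(p,t)$ with $t>\beta^2/2$.

Conversely, $a+b<\beta^2/2$ implies (2.12). Hence $\beta^2/(2K)$ is the optimal radius for the class of problems with $\|x\|=\|Px\|+\|x-Px\|$.

**Example 4.** Let $\mu\ge1/2$, $k=1-\beta/2$ and $l=\sqrt{1-k^2}$. We construct divergent sequences whose starting points have norm arbitrarily close to $\beta l$.

For $(p,y,t)\in\mathbb R^3$, put $\xi=kp+lt$ and $\chi(y)=\max\{-\delta,\min\{\delta,y\}\}$, where $\delta>0$ is chosen below. Define

$$F=\bigl(p-\tfrac12(\xi^2-y^2),\ y-\xi y,\ 0\bigr),\qquad G=\mu\,(-\xi,\ \chi(y),\ 0).$$

The nonlinear part of $F$ is $-\frac12(\xi+iy)^2$ in complex notation, so (C) holds with $K=1$. The method preserves $t$ and takes the form

$$\begin{aligned}(k^{-1}-\xi)(\xi^+-\xi)+yy^+&=g(\xi)+\tfrac12y^2,\\ -y(\xi^+-\xi)+(1-\xi)y^+&=-\mu\chi(y),\end{aligned} \tag{3.1}$$

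where $g(\xi)=\frac12\xi^2-(k^{-1}-\mu)\xi+lt/k$. This linear system is uniquely solvable when $\xi<1$.

For $t=\beta l$ we have $g(\beta)=0$ and $g'(\beta)=1-k^{-1}<0$. Fix $t>\beta l$ so close to $\beta l$ that the smaller zero $\xi_*$ of $g$ is simple and

$$\beta<\xi_*<1,\qquad 0<\xi_*-lt<\beta\le\mu.$$

On the line $y=0$ the method is $\xi^+=\xi+g(\xi)/(k^{-1}-\xi)$. Its derivative at $\xi_*$ is $\lambda=\mu/(k^{-1}-\xi_*)$, which lies in $(0,1)$ because $g'(\xi_*)<0$. By convexity of $g$, the iterates starting at $\xi_0=lt$ increase to $\xi_*$. All their increments are smaller than $\mu$.

Put $\Lambda=\mu/(1-\xi_*)>1$ and $S=\{|\xi-\xi_*|\le\delta,\ |y|\le2\Lambda\delta\}$. On $S$, system (3.1) gives $\xi^+-\xi=O(\delta)$ and $y^+=O(\delta)$. Substituting these back, and using $|y|\le2\Lambda|\chi(y)|$, we get

$$\xi^+-\xi_*=\lambda(\xi-\xi_*)+O(\delta^2),\qquad y^+=-(\Lambda+O(\delta))\chi(y),$$

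uniformly as $\delta\to0$. For small $\delta$, therefore, $S$ is invariant, $y$ changes sign at every step, and $|y^+|\ge\min\{|y|,\delta\}$. Every sequence that enters $S$ with $y\ne0$ diverges.

Fix such a $\delta$. The sequence starting at $(0,0,t)$ reaches the interior of $S$ in finitely many steps. By continuity, so does the sequence starting at $(0,y_0,t)$ for small $y_0\ne0$. During these steps,

$$y_{n+1}=\frac{\xi_{n+1}-\xi_n-\mu}{1-\xi_n}\,y_n\ne0.$$

Hence this sequence diverges.

Let $\rho(\mu)/K$ be the largest radius of admissible starting points that is valid for all Hilbert space problems satisfying (C) with orthogonal $P$. Theorem 3 and Example 4 give

$$\frac{\beta^{3/2}}{1+3\sqrt\beta}\le\rho(\mu)\le\beta^{3/2}\sqrt{1-\frac\beta4}\le\frac{\sqrt7}{4}\,\beta<\frac{2\beta}3\qquad\Bigl(\frac12\le\mu<1\Bigr).$$

In particular, $\rho(\mu)\sim(1-\mu)^{3/2}$ as $\mu\to1$. Table 1 collects the results.

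| Class of problems satisfying (C) | Optimal radius, multiplied by $K$ |
|---|---|
| Banach space, $P=I$ (classical) | $2\beta/3$ |
| Hilbert space, $P$ orthogonal, $\mu\le1/100$ | $2\beta/3$ |
| Hilbert space, any fixed non-orthogonal $P$ | less than $2\beta/3$ |
| Hilbert space, $P$ orthogonal, $\mu\to1$ | $(1+o(1))\,\beta^{3/2}$ |
| Banach space, $\Vert x\Vert=\Vert Px\Vert+\Vert x-Px\Vert$ | $\beta^2/2$ |

TABLE 1. Convergence radii for method (1.2), with $\beta=1-\mu$.
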